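# An Analysis of Inaccessible Constrained Optima in Large ReLU Networks

Claude

*Autonomous unpublished manuscript*

## 1 Context

A requirement on a Machine Learning (ML) model is often imposed by adding a violation index $C$ to the loss $L$. Given a class $H$ of models, the problem of interest is

$$\mathbf{PC}(\theta):\quad \min_{y\in H}\ \{L(y)\mid C(y)\le\theta\},$$

while the problem that gets solved is

$$\mathbf{PR}(\lambda):\quad \min_{y\in H}\ \{L(y)+\lambda C(y)\}.$$

One tries many multipliers $\lambda\ge0$ and keeps the best feasible result. Lombardi et al. [12] call this procedure PR4PC. They show that, without convexity, some optima of PC are *inaccessible*: no multiplier produces them. They leave open how much this matters for a given loss, regularizer and model.

One of their example regularizers asks a binary classifier for balanced predictions:

$$C(y)=\left|\Pr[y(x)=1]-\tfrac12\right|.$$

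We combine it with the classification error and with ReLU networks, and we ask: *does PR4PC become nearly optimal on every task once the network is large enough?*

There are reasons to expect so. Lyapunov's convexity theorem removes the duality gap for classes that are dense in all predictors [13]. For parametric classes, the known guarantees improve as the class approaches a convex one [6, 8]. The Shapley–Folkman lemma makes the gap vanish for models with many independent parts [2], including multi-branch networks under a constraint on the weights [17]. On the negative side there are small examples [12, 14], and the possibility of a gap has motivated randomized classifiers [1, 7]. We know of no earlier lower bound that stays positive as networks grow.

This note shows that the answer is no, already for Gaussian inputs.

- PR4PC can lose a constant amount of accuracy, *independent of the width, depth and input dimension*, over a broad range of architectures. This holds with finite training sets, approximate training and any tie-breaking rule (Theorems 1, 3 and 5).
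- If the network has three or more hidden layers and is slightly narrower than its input, the damage is the largest possible. PR4PC can return error close to $1/2$ when the constrained optimum has error close to $0$ (Theorem 2).
- The dual bound of a network is matched by one of about twice the width, and the factor two is optimal (Theorem 6).

## 2 Analysis

Inputs follow a distribution $\mu$. We write $\mu(f)$ for the mean of $f$, and set $\langle f,g\rangle=\mu(fg)$ and $\|f\|=\mu(|f|)$. Classifiers take values in $\{0,1\}$, and $y$ is *balanced* if $\mu(y)=1/2$. A *task* is a measurable function $\eta(x)\in[0,1]$, the probability of label 1. With $u=1-2\eta$,

$$L(y)=\mu(\eta)+\langle u,y\rangle,\qquad C(y)=|\mu(y)-\tfrac12|.$$

For $\theta\in[0,1/2]$, the constrained value and the dual value are

$$P(\theta)=\inf_{y\in H,\ C(y)\le\theta}L(y),\qquad D(\theta)=\sup_{\lambda\ge0}\ \inf_{y\in H}\ \{L(y)+\lambda(C(y)-\theta)\}.$$

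Both are non-increasing, and $D\le P$. The *gap* $\Gamma(H)$ is the supremum of $P(\theta)-D(\theta)$ over all tasks and thresholds.

We call $y$ a *$\tau$-solution* if it is within $\tau$ of optimal for PR($\lambda$), for some $\lambda\ge0$. The definition of $D$ gives

$$L(y)\le D(C(y))+\tau\quad\text{for every $\tau$-solution } y. \tag{1}$$

It also gives, for all $y,y'\in H$ and $\alpha\in[0,1]$,

$$D\big(\alpha C(y)+(1-\alpha)C(y')\big)\le\alpha L(y)+(1-\alpha)L(y'). \tag{2}$$

Let $\mathcal N(d,k,\ell)$ be the class of classifiers $1[f>0]$, where $f$ is a fully connected ReLU network with $d$ inputs and $\ell$ hidden layers of $k$ units. The output is affine in the last hidden layer and in the input, so there is one skip connection. For this class, $\mu$ is always the standard Gaussian distribution.

The class has a *free bias*: given $y\in H$, $r\in(0,1)$ and $\varepsilon>0$, some $y'\in H$ has $\mu(y')=r$ and $\|y'-y\|\le|r-\mu(y)|+\varepsilon$. To see this, replace $f$ by $f-1/j+\delta_jx_1$, with $0<\delta_j<j^{-2}$ chosen so that no affine piece is constant. The resulting classifiers tend pointwise to $y$. Their scores have no atoms, so shifting the output bias gives nested classifiers of every mean.

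A free bias makes $P$ 1-Lipschitz. Also, every member of $\mathcal N(d,k,\ell)$ depends only on the projection of $x$ on some subspace of dimension at most $k+1$.

### Duality Gap vs Lost Accuracy

A positive gap forces PR4PC to lose accuracy, even when $L$ and $C$ are only estimated.

**Theorem 1.** *Let $H$ have a free bias, and let $P(\theta_0)-D(\theta_0)=g>0$ for some task. There is a threshold $\theta$ with the following property. Let $\hat L,\hat C$ be within $g/40$ of $L,C$, uniformly on $H$. Then every $(g/4)$-solution $y$ for $\hat L,\hat C$ with $\hat C(y)\le\theta$ satisfies*

$$\hat L(y)\ \ge\ \inf\{\hat L(y')\mid y'\in H,\ \hat C(y')\le\theta\}+g/4.$$

**Proof.** Put $G=P-D$ and $\varepsilon=g/40$. The function $D$ is finite, convex and lower semicontinuous on an interval, so $G$ is continuous. The multiplier $0$ shows that $G(1/2)=0$. The multiplier $1$ shows that $D(\theta_0)\ge P(0)-\theta_0$, whence $\theta_0\ge g$.

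Let $\theta_1$ be the first point after $\theta_0$ where $G=g/2$, and set $\theta=\theta_1+\varepsilon$. Since $P$ is 1-Lipschitz and $D$ is non-increasing, $\theta_1\le1/2-g/2$, and $G\ge0.45g$ on $[\theta_0,\theta_1+2\varepsilon]$.

Let $y$ be as in the statement, with multiplier $\lambda$. For the true $L$ and $C$, it is optimal within $g/4+2(1+\lambda)\varepsilon$. We claim that $C(y)<\theta_0$.

If $\lambda\le2$, then (1) gives $G(C(y))\le0.4g$. As $C(y)\le\theta_1+2\varepsilon$, the claim follows. If $\lambda>2$, compare $y$ with the balanced classifiers and use $L(y)\ge P(0)-C(y)$. This gives $(\lambda-1)C(y)\le g/4+2(1+\lambda)\varepsilon$, so $C(y)\le0.4g<\theta_0$.

By the claim,

$$L(y)\ge P(\theta_0)=D(\theta_0)+g\ge D(\theta_1)+g=P(\theta_1)+g/2.$$

The infimum in the statement is at most $P(\theta_1)+\varepsilon$, and $g/2-2\varepsilon>g/4$. ∎

By uniform convergence, the empirical error and imbalance meet the hypothesis with high probability on a large enough sample. It therefore remains to bound $\Gamma$ from below.

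### Narrow Networks

A network that is narrower than its input must ignore some directions. We exploit this with two oscillating targets, each of which needs the whole first layer. The sensitivity of such targets to the choice of directions is familiar from hardness results for learning, e.g. [15].

Fix an odd $q\ge3$ and two sets $I_1,I_2$ of $k$ coordinates each, possibly overlapping. Let $S_1$ count the positive coordinates in $I_1$ modulo $q$, and let $S_2$ count those in $I_2$ modulo 2. For a function $f$ on $\mathbb Z_q\times\mathbb Z_2$, let $f^{(j)}$ be its uniform average over the $j$-th argument.

**Lemma 1.** *Let $y:\mathbb R^d\to[0,1]$ depend only on the projection on a subspace $V$ with $\dim V\le|I_1\cup I_2|-m$, where $m\ge1$. There is $j\in\{1,2\}$ such that, whenever $|f|\le1$,*

$$\big|\langle (f-f^{(j)})(S_1,S_2),\,y\rangle\big|=O_q(m^{-1/6}).$$

**Proof.** Let $Q$ be the orthogonal projector on $V^\perp$. Its diagonal entries on $I_1\cup I_2$ sum to at least $m$, so those on some $I_j$ sum to at least $m/2$. Averaging over signs gives a vector $\sigma$, with entries $\pm1$ on $I_j$ and $0$ elsewhere, such that $\sigma^\top Q\sigma\ge m/2$. The unit vector $v=Q\sigma/|Q\sigma|$ lies in $V^\perp$ and satisfies

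$$\sum_{i\in I_j}|v_i|\ge\sigma^\top v=|Q\sigma|\ge\sqrt{m/2}.$$

By Fourier expansion, $f-f^{(j)}$ is a combination of fewer than $2q$ characters, with coefficients of modulus at most 1. Each is non-trivial in the $j$-th argument. As a function of $x$, such a character is $F(x)=\prod_i\omega_i^{1[x_i>0]}$, where the $\omega_i$ are $2q$-th roots of unity. Because $q$ is odd, $\omega_i\ne1$ for all $i\in I_j$, including those in the overlap.

For $s,s'\in[0,1]$, let $p_i$ be the probability that $x_i+sv_i$ and $x_i+s'v_i$ differ in sign. Then $|s-s'||v_i|/5\le p_i\le1/2$. We have $|1-p+p\omega|^2=1-2p(1-p)(1-\operatorname{Re}\omega)$ for $|\omega|=1$. By independence, for some $c_q>0$,

$$\Big|\mu\Big(F(x+sv)\overline{F(x+s'v)}\Big)\Big|=\prod_i|1-p_i+p_i\omega_i|\le e^{-c_q\sqrt m\,|s-s'|}.$$

Hence, for $T\le1$, the average $F_T$ of $F(x+sv)$ over $s\in[0,T]$ has $\mu(|F_T|^2)\le2/(c_q\sqrt m\,T)$.

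Translation by $sv$ leaves $y$ unchanged, and changes the Gaussian density by at most $s$ in $L^1$. Therefore

$$|\langle F,y\rangle|\le T+|\langle F_T,y\rangle|\le T+\sqrt{2/(c_q\sqrt m\,T)}.$$

Take $T=m^{-1/6}$. ∎

**Theorem 2.** *For every $\varepsilon>0$ there are $m$ and $\tau>0$ such that the following hold for $H=\mathcal N(d,k,\ell)$ whenever $\ell\ge3$, $k\ge m$ and $d\ge k+m$.*

*(a) $\Gamma(H)\ge1/27-\varepsilon$.*

*(b) For some task and threshold, $P(\theta)\le\varepsilon$, while every feasible $\tau$-solution has loss at least $1/2-\varepsilon$.*

**Proof.** Choose $I_1,I_2$ with $|I_1\cup I_2|=k+m$. Let $A=\{S_1=0\}$, $B=\{S_2=0\}$ and $p=1/q$. For $\beta\in(0,1)$, take

$$\eta=1\ \text{ on }A\cap B,\qquad \eta=\beta\ \text{ on }B\setminus A,\qquad \eta=0\ \text{ elsewhere}.$$

Put $\bar\eta=(p+(1-p)\beta)/2$. We will only use parameters with $\bar\eta<1/4$. Below, $o(1)$ refers to $m\to\infty$ with $q,\beta$ fixed, and is uniform in everything else.

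Every non-trivial character has mean of modulus at most $\cos^k(\pi/2q)$, so $(S_1,S_2)$ is asymptotically uniform. Thus $\mu(A)=p+o(1)$ and $\mu(\eta)=\bar\eta+o(1)$. Moreover,

$$u^{(2)}=(1-\beta)1_{A^c},\qquad u^{(1)}=(1-4\bar\eta)1_B+1_{B^c}.$$

For $y\in H$, write $r=1/2-C(y)$, so that $r\le\mu(y)$. Lemma 1, with $m-1$ in place of $m$, gives

$$L(y)\ge\bar\eta+\varphi(r)-o(1),\qquad \varphi(r)=\min\{(1-\beta)(r-p),\ (1-4\bar\eta)r\}. \tag{3}$$

Next, $H$ approximates $1_A$ and $1_B$ arbitrarily well. The first layer computes $\mathrm{ReLU}(x_i)$ for $i\in I_j$. The second computes $\mathrm{ReLU}(1-M\,\mathrm{ReLU}(x_i))$, which tends to $1[x_i\le0]$ as $M\to\infty$. The $k$ units of the third can interpolate any function of a count in $\{0,\dots,k\}$. Further layers copy their inputs.

By the free bias, there are networks with means exactly $p$ and $1/2$, and with losses $\bar\eta+o(1)$ and $1/2-\bar\eta+o(1)$. So (2) gives, for $r\in[p,1/2]$,

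$$D(\tfrac12-r)\le\bar\eta+\psi(r)+o(1),\qquad \psi(r)=(1-4\bar\eta)\frac{r-p}{1-2p}. \tag{4}$$

We have $\varphi>\psi$ on $(p,1/2)$, because $1-4\bar\eta<(1-\beta)(1-2p)$ and $r-p<(1-2p)r$.

For (a), take $q=5$, $\beta=1/6$ and $r=1/3$. Then $\bar\eta=1/6$, $\varphi(r)=1/9$ and $\psi(r)=2/27$. Since $\varphi$ is increasing, (3) and (4) give the result at $\theta=1/6$.

For (b), take $\beta=p\le\min\{\varepsilon/4,1/8\}$, so that $\bar\eta\le p$, and take $\theta=1/2-2p$. Any classifier of mean $2p$ is feasible and has loss at most $3p+o(1)$. Let $2\tau$ be the minimum of $\varphi-\psi$ on $[2p,1/2-p]$. By (1), (3) and (4), a feasible $\tau$-solution has $\varphi(r)-\psi(r)\le\tau+o(1)$. For large $m$ this forces $r>1/2-p$. Since $\psi$ has slope at most 1, the loss is then at least

$$\bar\eta+\psi(\tfrac12)-p-o(1)\ge\tfrac12-2p-o(1).\qquad∎$$

Part (b) cannot be improved, since large multipliers reach the value $P(0)\le P(\theta)+1/2$. Note that a threshold on a single input already has error at most $\varepsilon$ on that task.

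Lemma 1 allows outputs in $[0,1]$. Theorem 2 therefore also holds for sigmoid outputs, with the same formulas for $L$ and $C$. The differentiable relaxation of the balance constraint discussed in [12] does not remove the problem.

### Shallow Networks

With more inputs, one hidden layer is enough.

**Theorem 3.** *For all sufficiently large $k$, all $d\ge2k$ and all $\ell\ge1$, we have $\Gamma(\mathcal N(d,k,\ell))\ge1/500$.*

We use Berman's normal comparison inequality [11, Section 4.2] in the following form. Let $\xi,\xi'$ be jointly Gaussian standard normal vectors of the same dimension, with cross-covariances $|\Pi_{ij}|\le1-\delta$. Then

$$\big|\Pr[\max\xi\le z,\ \max\xi'\le z]-\Pr[\max\xi\le z]^2\big|\le O_\delta(1)\sum_{i,j}|\Pi_{ij}|\,e^{-z^2/(1+|\Pi_{ij}|)}. \tag{5}$$

**Proof.** Take disjoint sets $I_1,I_2$ of $k$ coordinates. Define $A=\{\max_{I_1}x_i\le z_1\}$ and $B=\{\max_{I_2}x_i\le z_2\}$, with $\mu(A)=1/100$ and $\mu(B)=1/9$. Then $e^{-z_j^2}=k^{-2+o(1)}$. The scores $\varepsilon-\sum_{i\in I_j}\mathrm{ReLU}(x_i-z_j)$ approximate both events as $\varepsilon\downarrow0$.

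Let a network $y$ depend only on $\Pi x$, where $\Pi$ is an orthogonal projector of rank at most $k+1$. We claim that, uniformly in $y$,

$$\langle1_A,y\rangle\le\mu(y)/10+o(1)\qquad\text{or}\qquad\langle1_B,y\rangle\le\mu(y)/3+o(1). \tag{6}$$

The diagonal of $\Pi$ sums to at most $(k+1)/2$ on one of the two blocks. Suppose it is $I_1$; the other case is analogous. Fix a small $\delta>0$. The set $J=\{i\in I_1:\Pi_{ii}\le1-\delta\}$ has at least $k-(k+1)/(2-2\delta)$ elements. Let $A_J=\{\max_Jx_i\le z_1\}$, which contains $A$.

Let $x'$ be a conditionally independent copy of $x$ given $\Pi x$. Its cross-covariance with $x$ is $\Pi$, and $|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}\le1-\delta$ on $J$. Apply (5) to $x_J$ and $x'_J$. The left side is then the variance of $\Pr[A_J\mid\Pi x]$.

Each row of $\Pi$ has Euclidean norm at most 1. So the entries of size at most $1/4$ contribute at most $k^{3/2}k^{-8/5+o(1)}$ to the sum in (5). There are at most $16k$ other entries, each contributing at most $k^{-2/(2-\delta)+o(1)}$. The variance thus tends to zero, and

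$$\langle1_A,y\rangle\le\mu(A_J)\mu(y)+o(1)=100^{-|J|/k}\mu(y)+o(1).$$

Since $\delta$ is arbitrary, (6) follows.

Now take $\eta=\frac121_A+\frac141_B$, so that $u=1-1_A-\frac121_B$, and take $\theta=1/2-1/40$. A feasible $y$ has $\mu(y)\ge1/40$. By (6),

$$\langle u,y\rangle\ge\min\{\tfrac25\mu(y),\ \tfrac56\mu(y)-\tfrac1{100}\}-o(1)\ge0.01-o(1).$$

On the other hand, $\langle u,1_A\rangle=-1/1800$ and $\langle u,1_B\rangle=49/900$. The mixture with weight $27/182$ on $B$ has mean $1/40$, and its inner product with $u$ is below $0.0077$. The free bias and (2) give $P(\theta)-D(\theta)\ge0.0023-o(1)$. ∎

### Uncorrelated Classifiers

A wide network sees its whole input, so a different argument is needed. Finite capacity alone does not force a constant gap. For instance, a model with an independent threshold in each of $n$ equiprobable cells has gap $O(1/n)$, by the Shapley–Folkman lemma [2].

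What matters is whether a constant fraction of the capacity can be spent on nearly uncorrelated classifiers. If the gap were small, the class could merge many of these into a single classifier, and this would exceed its capacity. The merging proceeds in small steps. Below, $\mathbb E$ averages over the random choice of a classifier.

**Lemma 2.** *Let $\Gamma(H)<\gamma$ and $0<t\le1$. Let $a,y\in H$, with $a$ balanced and $\mu(y)\le1/2$. There is a finitely supported random $y^+\in H$ such that*

$$\|y^+-y\|\le t\ \text{ always},\qquad\|\mathbb Ey^+-y-ta\|\le7\gamma+5t\mu(y).$$

**Proof.** Put $z=(1-t)y+ta$ and $\theta=(1-t)C(y)=1/2-\mu(z)$. Let $H_\theta$ be the feasible set of PC($\theta$). By (2), $D(\theta)\le L(z)$ on every task. Hence

$$\inf_{y'\in H_\theta}\langle u,y'\rangle\le\langle u,z\rangle+\Gamma(H)\qquad\text{whenever }|u|\le1.$$

By separation in $L^1$, the distance from $z$ to the convex hull of $H_\theta$ is at most $\Gamma(H)$. So some finitely supported random $y'\in H_\theta$ has $\|\mathbb Ey'-z\|\le\gamma$.

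Feasibility gives $\mu(y')\ge\mu(z)$. Thus

$$S=\mu(y')-\mu(z)+2\langle y,1-y'\rangle$$

is non-negative. Since $y(1-z)=ty(1-a)$, we have $\mathbb ES\le3\gamma+2t\mu(y)$. Since the classifiers are binary,

$$\|y'-y\|=S+\mu(z)-\mu(y)\le S+t/2.$$

Set $y^+=y'$ if $\|y'-y\|\le t$, and $y^+=y$ otherwise. In the second case $S>t/2$, so $\|y^+-y'\|\le2S$ in both cases. Hence $\|\mathbb Ey^+-z\|\le7\gamma+4t\mu(y)$. Finally, $z=y+ta-ty$. ∎

The *correlation* of two classifiers $a,a'$ is $\langle2a-1,2a'-1\rangle$.

**Theorem 4.** *Let $\mu$ be arbitrary, and let $H$ have VC dimension $v\ge1$ and contain the constant $0$. Let $R$ be a positive integer and $\rho=10^{-6}R^{-4}$. Suppose that $H$ contains $N$ balanced classifiers with pairwise correlations in $[-\rho,\rho]$, where*

$$\ln(\rho N)>\frac{10+2\ln R}{R}\,v. \tag{7}$$

*Then $\Gamma(H)\ge\rho/R$.*

We use Haussler's bound [10]: such a class has an $\varepsilon$-cover in $\|\cdot\|$ consisting of at most $e(v+1)(2e/\varepsilon)^v$ of its members.

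**Proof (by contradiction).** Suppose that $\Gamma(H)<\gamma=\rho/R$. Call the classifiers $a_1,\dots,a_N$ and put $\sigma_i=2a_i-1$. Set

$$M=288R^3,\qquad s=\frac1{30R},\qquad t=\frac sM,\qquad\delta=\frac s{8R}=\frac1{240R^2}.$$

We first show that for any list of $R$ indices, some $y\in H$ has $\langle\sigma_i,y\rangle\ge\delta$ for every $i$ in the list. Start from $y_0=0$ and apply Lemma 2 $M$ times, with $a$ cycling through the list. The lemma applies because $\mu(y_j)\le jt\le s$.

Fix $i$ in the list. The intended increments $ta$ contribute to $\langle\sigma_i,y_M\rangle$ at least

$$\frac s{2R}(1-R\rho)\ge\frac{3s}{8R}.$$

The conditional means of the actual increments differ from the intended ones by a total of at most

$$7M\gamma+\tfrac52s^2\le\frac s{12R}+\frac s{12R}.$$

Each increment of $\langle\sigma_i,y_j\rangle$ lies in $[-t,t]$. By the Azuma–Hoeffding inequality, their sum falls $s/(12R)$ below the sum of their conditional means with probability at most $e^{-M/(288R^2)}=e^{-R}$. As $Re^{-R}<1$, some outcome avoids this for the whole list. For that outcome,

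$$\langle\sigma_i,y_M\rangle\ge\frac{3s}{8R}-\frac{3s}{12R}=\delta.$$

Now take a $(\delta/2)$-cover of $H$. Its size $K$ can be taken to satisfy

$$\ln K\le1+\ln(v+1)+v\ln(960eR^2)\le(10+2\ln R)v.$$

Suppose that a member $y$ of the cover has $\langle\sigma_i,y\rangle\ge\delta/2$ for $n$ indices $i$. As in the Johnson bound for codes, Cauchy–Schwarz gives $n\delta/2\le\sqrt{n+n^2\rho}$. Since $\rho\le\delta^2/8$, we get $n\le8/\delta^2\le1/\rho$.

Each of the $N^R$ lists lies within the index set of some member of the cover. So $N^R\le K\rho^{-R}$, which contradicts (7). ∎

### Wide Networks

We can now give the main result, which places no upper limit on the width.

**Theorem 5.** *There are absolute constants $c_0>0$ and $k_0$ such that*

$$\Gamma(\mathcal N(d,k,\ell))\ge c_0$$

*whenever $k\ge k_0$, $4\le\ell\le k$ and $\max\{d,\ell\}\ge k_0$.*

Bartlett et al. [3] prove that a ReLU network with $W$ parameters and $\ell$ layers, with skip connections allowed, has VC dimension $O(W\ell\log W)$. We must build exponentially many nearly uncorrelated networks, with an exponent of the same order. We use the bit extraction technique of [3, 4], together with the standard fact that a parity of independent bits multiplies their biases.

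**Proof.** Theorem 3 covers $d\ge2k$. For $d<2k$, the VC dimension is $v=O(k^2\ell^2\ln k)$.

Let $R\ge2$ be a constant to be fixed at the end, let $\rho$ be as in Theorem 4, and put $h=\lceil\log_2(8/\rho)\rceil=O(\ln R)$. We take $k_0$ large in terms of $R$. Let $K,J,b$ be, in turn, the largest powers of two with

$$10hK\le k,\qquad J\le\min\{K,\ell/4\},\qquad(b+1)2^b\le K.$$

An *address* is a tuple $(i_1,\dots,i_5)\in[K]^2\times[J]^2\times[b]$, and a *table* assigns a bit to each address. We have $K\ge k/(20h)$, $J\ge\ell/(40h)$ and $b\ge\frac14\log_2K$. So, for an absolute $c>0$, the number of addresses satisfies

$$n=K^2J^2b\ge cv/h^4. \tag{8}$$

We use two elementary facts. One ReLU copies a non-negative value to the next layer. Two ReLUs compute a step function of a scalar, outside an event of arbitrarily small probability, and exactly if the scalar has finite range.

*Step 1: generating $h$ addresses.* Since $J$ and $b$ divide $K$, five independent uniform digits in base $K$ yield a uniform address. We need $5h$ such digits. If $d\ge5h$, we use the $K$-quantile cells of $5h$ coordinates.

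If $d<5h$, then $\ell\ge k_0$. Take a density with finitely many constant pieces that is within $2^{-h-2}$ of the Gaussian in total variation. One layer evaluates its distribution function at $x_1$, and the result is equally close to uniform on $[0,1]$. Each of the next $5h$ layers extracts one base-$K$ digit of this number, using $K-1$ step functions.

In both cases, one layer of at most $10K$ units per address then makes all indicators $e_{j,c}=1[i_j=c]$ available as affine functions. Later layers copy them.

*Step 2: reading a table $T$ at one address.* Store $T$ in numbers $w(c_1,c_2,c_3)\in[0,1)$, each having $J$ digits in base $2^b$. Bit $c_5$ of digit $c_4$ is $T(c_1,\dots,c_5)$. In the $c_3$-th of the next $J$ layers, unit $c_2$ computes

$$\mathrm{ReLU}\Big(\sum_{c_1}w(c_1,c_2,c_3)\,e_{1,c_1}+e_{2,c_2}+e_{3,c_3}-2\Big).$$

This equals $w(i_1,i_2,i_3)$ if $(c_2,c_3)=(i_2,i_3)$, and zero otherwise. A running sum therefore yields $w=w(i_1,i_2,i_3)$.

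The $c_4$-th of the following $J$ layers copies $w$. For $1\le j<2^b$ and $c_5\in[b]$, it also computes the steps

$$1[w\ge j2^{-b}],\qquad 1[w+e_{4,c_4}+e_{5,c_5}-2\ge j2^{-b}].$$

The steps of the first kind sum to the leading digit of $w$. The next layer uses $2^bw$ minus this digit as its $w$.

Bit $c_5$ of the leading digit is a linear combination of the steps of the first kind, with no constant term. The same combination of the steps of the second kind equals that bit if $(c_4,c_5)=(i_4,i_5)$, and zero otherwise. A second running sum thus yields $T(i_1,\dots,i_5)$. No layer uses more than $7K+2\le10K$ units.

*Step 3: taking a parity.* Read $T$ at the $h$ addresses in parallel. One more layer computes the parity of the $h$ bits from their sum. Call the resulting classifier $a_T$.

The width is at most $10hK\le k$. The depth is $2J+2\le\ell$ if $d\ge5h$, and $2J+5h+3\le\ell$ otherwise. After padding, $a_T\in\mathcal N(d,k,\ell)$.

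*Step 4: counting.* Take a maximal family of tables that contains the zero table, and in which any two differ on between $1/4$ and $3/4$ of the addresses. A random table violates this condition against a fixed one with probability at most $2e^{-n/8}$. So the family has at least $e^{n/8}/2$ members (the Gilbert–Varshamov argument).

For independent uniform addresses, the parities of two distinct tables have correlation at most $2^{-h}$ in absolute value. Make the steps in Step 1 fail with total probability at most $2^{-h-2}$. The actual correlations are then at most $2\cdot2^{-h}$ in absolute value.

Comparison with the zero table shows likewise that $|\mu(a_T)-1/2|\le2^{-h}$ for $T\ne0$. Discard the zero table, and use the free bias to balance each $a_T$, moving it by at most $\frac32\,2^{-h}$. The correlations remain at most $8\cdot2^{-h}\le\rho$ in absolute value.

We have obtained $N\ge e^{n/8}/2-1$ balanced classifiers. For large $k_0$, (8) gives

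$$\ln(\rho N)\ge\frac n{16}\ge\frac{c\,v}{16h^4}.$$

Since $h=O(\ln R)$, condition (7) holds for a sufficiently large absolute constant $R$. Theorem 4 completes the proof, with $c_0=\rho/R$. ∎

By Theorem 1, each of these architectures has a task and a threshold on which PR4PC loses a constant amount of accuracy. Four hidden layers suffice if there are enough inputs, and one input suffices if there are enough layers.

### Mixtures vs Single Networks

The dual value can be approached by mixing two networks at random [1, 7], and mixtures can be derandomized by partitioning the inputs, e.g. [5]. For our constraint we can determine how much width this costs.

**Theorem 6.** *Let $D$ be the dual value for $\mathcal N(d,k,\ell)$.*

*(a) On every task and threshold, the constrained value for $\mathcal N(d,2k+16,\ell+1)$ is at most $D(\theta)$.*

*(b) For every $\varepsilon>0$ there is $m$ such that the following holds when $\ell\ge3$, $k\ge m$ and $d\ge2k$. For some task and threshold, every feasible network of width at most $2k-m$, and of any depth, has loss at least $D(\theta)+1/27-\varepsilon$.*

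We use a theorem of Stromquist and Woodall [16]. Given $n$ atomless probability measures on an interval and $\alpha\in[0,1]$, some union of at most $n$ intervals has measure $\alpha$ under all of them.

**Proof.** (a) By convex duality [9], $D(\theta)$ is the infimum of the mean loss over finite mixtures with mean violation at most $\theta$. At the endpoint this follows from $D(0)=P(0)$. Two components suffice, as the weights solve a linear program with two constraints.

Let the components be $y=1[f>0]$ and $y'=1[f'>0]$, with weight $\alpha$ on $y$. Consider the measures with densities $1$, $2+y-y'$ and $2+u(y-y')$ with respect to $\mu$, and normalize their marginals on $x_1$. The cited theorem gives a union $Z$ of at most three intervals with measure $\alpha$ under each.

The classifier that follows $y$ when $x_1\in Z$, and $y'$ otherwise, has the same mean and loss as the mixture. It is feasible because $C$ is convex. It is approximated by the score

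$$\mathrm{ReLU}\big(f-M(1-\zeta)\big)+\mathrm{ReLU}(f'-M\zeta),$$

where $M$ is large and $\zeta$ approximates $1[x_1\in Z]$. Twelve units compute $\zeta$, and four carry the two skip connections. The Lipschitz property of $P$ absorbs the approximation error.

(b) Repeat the proof of Theorem 2(a) with disjoint $I_1$ and $I_2$. Inequality (4) is unchanged. A network of width $2k-m$ depends on at most $2k-m+1$ directions, so Lemma 1 gives (3) for it as well. ∎

## 3 Conclusions

Large models are often expected to make regularized and constrained training equivalent. This note examined that expectation for a single balance constraint. The key result is that *the worst-case accuracy lost by tuning a multiplier does not vanish as a ReLU network grows*. For networks slightly narrower than their input, it approaches the whole distance between a perfect classifier and a coin toss. Splicing two networks recovers the dual value, at an optimal cost of a factor two in width.

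The results have limits. The hard task depends on the architecture, as it must: for a fixed task, growing networks become dense and the gap closes. The finite-sample statement concerns training sets that are large relative to the network. The constant $c_0$ given by our proof is very small, unlike those of Theorems 2 and 3.

Open cases include wide networks with at most three hidden layers, networks much deeper than they are wide, and surrogate losses such as cross-entropy.
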